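# Polynomial-Time Global Convergence of Damped Gaussian Optimal Transport Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank covariance alignment asks for a rank-$r$ covariance that is close to a $d\times d$ target in the Bures–Wasserstein (BW) distance. Na and Dy (2026) introduced ITSPACE, a damped polar iteration for this problem, and proved that every step decreases the BW objective. Descent leaves open whether the iterates reach a global minimizer, and how long this takes. We answer both questions for the unmodified iteration, for every rank $r<d$ and every damping weight $\alpha\in(0,1)$. From a random start, or from any given start perturbed once by small noise, ITSPACE is within a factor $1+\epsilon$ of the optimum after $\mathrm{poly}(\kappa/\epsilon)\cdot(r+\log d)$ steps with high probability. Here $\kappa$ is the condition number of the target, the polynomial depends on $\alpha$, and no eigengap is assumed. Given a relative eigengap $g$, the excess objective then decays at the rate $(1-\alpha g)^2$ per step, and this rate is attained. The proof shows that a long stay near saddle points makes a trajectory very sensitive to its starting point, and that few starting points can be so sensitive.

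## 1 Introduction

Domain adaptation, whitening and Gaussian embedding methods often store a covariance as a thin factor, $X=YY^\top$ with $Y\in\mathbb R^{d\times r}$, and move this factor toward a target covariance $\Sigma$. A natural loss is the squared Wasserstein-2 distance between the corresponding centered Gaussians. With $S=\Sigma^{1/2}$, it equals
$$
F(Y)=W_2^2(YY^\top,\Sigma)=\|Y\|_F^2+\operatorname{tr}\Sigma-2\|SY\|_* .
$$
The ITSPACE method of Na and Dy (2026) minimizes $F$ by the update
$$
Y_{k+1}=(1-\alpha)Y_k+\alpha B_k,\qquad B_k=S\,\mathrm{polar}(SY_k),\qquad 0<\alpha<1. \tag{1}
$$
Their main theorem states that $F(Y_k)-F(Y_{k+1})\ge\alpha\|B_k-Y_k\|_F^2$.

This inequality does not say where the iterates go. Any $r$ eigenpairs of $\Sigma$ give a fixed point of (1), and the inequality holds with equality at all of them. The experiments of Na and Dy measure the gap to the best rank-$r$ value, but for a positive definite target their theory does not show that this gap closes.

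One might expect the analysis of subspace iteration to settle the matter, since it applies when $\alpha=1$. With damping, however, the rows of the factor are multiplied by different noncommuting matrices that depend on the whole trajectory. The overlap with the leading eigenspace therefore no longer evolves linearly. General saddle-avoidance theorems do not supply a time bound either.

We control the derivative of the iterate with respect to the starting point, which avoids having to locate the bad starting points. Our contributions are the following.

- **Global convergence in polynomial time.** We bound the number of steps that (1) needs to become $(1+\epsilon)$-optimal. The bound is linear in $r$ and logarithmic in $d$, in the failure probability and in the size of the initial perturbation. It needs no eigengap and no noise along the trajectory.
- **The sharp linear rate.** Under an eigengap we prove convergence to the best rank-$r$ covariance, with a contraction factor that cannot be improved.
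- **Lower bounds.** We show that order $\log(d)/(\alpha\epsilon)$ steps can be necessary. We also record the best constant in the one-step descent inequality.

## 2 Background and Related Work

### 2.1 Descent vs. Global Optimality

The best rank-$r$ approximation in the BW distance is the eigenvalue truncation (Feizi et al., 2020; Bréchet et al., 2023). Bréchet et al. also classify the critical points. Their convergence rates for linear networks assume a margin condition that forces the covariance to have full rank.

Besides descent, Na and Dy (2026) identify the invertible fixed points when $r=d$. They also prove a contraction for targets of rank exactly $r$, under a suitable choice of polar factor. None of these results gives global convergence when the rank budget is smaller than the rank of the target, which is our setting.

### 2.2 Undamped vs. Damped Updates

Up to constants, $F$ is the difference-of-convex dual of principal component analysis (Tonin et al., 2023; Quan et al., 2025). Quan et al. identify the undamped difference-of-convex algorithm with subspace iteration. For subspace iteration and block Krylov methods, Musco and Musco (2015) prove gap-free bounds of $O(\log(d)/\epsilon)$ and $O(\log(d)/\sqrt\epsilon)$ iterations.

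Those proofs use that the iterate spans the image of the starting block under a scalar polynomial in $\Sigma$. For $r\ge2$ and $\alpha<1$, this fails in general for (1). Our aim is to establish the behavior of the damped iteration, and we do not claim a faster eigensolver.

### 2.3 Avoiding Saddles vs. Escaping Them Quickly

At full-rank factors, (1) is gradient descent on $F$ with step size $\alpha/2$. For smooth objectives, randomly initialized gradient descent almost surely avoids strict saddles (Lee et al., 2016). It can nevertheless need exponential time (Du et al., 2017). The general polynomial bound of Jin et al. (2017) requires repeated perturbations.

Noiseless bounds are known for particular problems, such as phase retrieval (Chen et al., 2019). The closest one is due to Hou et al. (2021), for Riemannian gradient descent on the Frobenius loss. It treats targets of rank exactly $r$ and small steps, and it assumes bounds that hold along the whole trajectory. We know of no earlier global rate for (1) with $r<\operatorname{rank}\Sigma$.

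We borrow two ideas from other fields. The covering argument of Appendix A.6 is a $C^2$ version, for curves, of the reparametrization method of Yomdin (1987). The monotone quadratic form of Appendix A.4 is in the spirit of the logarithmic convexity method of Agmon and Nirenberg (1967). Both statements are proved here in full.

## 3 The ITSPACE Iteration

### 3.1 Problem Setup and Notation

The target $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $1\le r<d$. We write
$$
\beta=1-\alpha,\qquad \kappa=\frac{\lambda_1}{\lambda_d},\qquad g=1-\frac{\lambda_{r+1}}{\lambda_r},\qquad F_\star=\min F=\sum_{i>r}\lambda_i .
$$
The matrix $\Pi_r(\Sigma)$ is the truncation of $\Sigma$ to its top $r$ eigenpairs. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Linear and bilinear maps on matrices carry the norm induced by $\|\cdot\|$.

For $A$ of full column rank, $\mathrm{polar}(A)=A(A^\top A)^{-1/2}$. The iteration preserves full column rank (Lemma A.1), so no choice of polar factor arises.

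### 3.2 Initialization

Because (1) has suboptimal fixed points, some condition on the start is needed.

**Assumption 3.1.** The entries of $Y_0$ are independent and have densities bounded by $1/\sigma$, and $\mathbb E\|Y_0\|<\infty$.

This covers $Y_0=\bar Y+\sigma Z$, where $Z$ is standard Gaussian and $\bar Y$ is any fixed factor, such as a factor of the source covariance. The law of $Y_0$ enters our bounds only through the logarithm of
$$
\chi=1+\frac{\mathbb E\|Y_0\|}{\sqrt{\lambda_1}}+\frac{\sqrt{\lambda_1}}{\sigma}.
$$

## 4 Theoretical Properties

We work in exact arithmetic. Appendix A contains all proofs.

### 4.1 Sharp Sufficient Descent

We begin with an elementary improvement of the one-step inequality.

**Proposition 4.1 (Sharp Descent).** For every $k$,
$$
F(Y_k)-F(Y_{k+1})\ge\alpha(2-\alpha)\|B_k-Y_k\|^2 .
$$
The constant is the best possible.

### 4.2 Global Convergence without an Eigengap

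For $\epsilon,p\in(0,1]$ define
$$
K(\epsilon,p)=\Big(\frac{2\kappa}{\alpha\epsilon}\Big)^{C_\alpha}\Big(r+\log\frac{d\chi}{p}\Big),\qquad C_\alpha=C_0\log\Big(2+\log\frac1{1-\alpha}\Big),
$$
where $C_0$ is a sufficiently large absolute constant. The exponent is bounded when $\alpha$ stays away from $1$.

**Theorem 4.2 (Polynomial-Time Global Convergence).** Let $\alpha\in(0,1)$ and let $Y_0$ satisfy Assumption 3.1. With probability at least $1-p$, for all $k\ge K(\epsilon,p)$,
$$
F(Y_k)-F_\star\le\epsilon\,\min(r,d-r)\,\lambda_d .
$$
In particular, $W_2^2(Y_kY_k^\top,\Sigma)\le(1+\epsilon)\min_{\operatorname{rank}X\le r}W_2^2(X,\Sigma)$.

The eigenvalues may be repeated or arbitrarily close to each other.

### 4.3 Linear Convergence with an Eigengap

**Theorem 4.3 (Linear Rate).** Suppose in addition that $g>0$, and let $K=K(g,p)$. With probability at least $1-p$, we have $Y_kY_k^\top\to\Pi_r(\Sigma)$ and
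$$
F(Y_k)-F_\star\le\lambda_d\,(1-\alpha g)^{2(k-K)}\qquad\text{for all }k\ge K .
$$

Taking $Y_0$ Gaussian and letting $\epsilon,p\to0$ gives a qualitative statement.

**Corollary 4.4 (Almost Every Start).** For every $\alpha\in(0,1)$ and Lebesgue-almost every $Y_0$, we have $F(Y_k)\to F_\star$. If $g>0$, then also $Y_kY_k^\top\to\Pi_r(\Sigma)$.

### 4.4 Lower Bounds

**Proposition 4.5 (Lower Bounds).** Let $r=1$ and $Y_0\sim\mathcal N(0,I_d)$.

1. If $g>0$, then $(F(Y_k)-F_\star)^{1/k}\to(1-\alpha g)^2$ almost surely.
2. Let $\Sigma=\operatorname{diag}(1+2\epsilon,1,\dots,1)$ with $\epsilon\le1$, and let $d$ be large. With probability at least $1/2$, we have $F(Y_k)-F_\star>\epsilon$ for all $k<\log(d/16)/(4\alpha\epsilon)$.

Thus the rate in Theorem 4.3 is exact, and the factor $\log d$ in Theorem 4.2 is necessary.

### 4.5 Outline of the Proof

To an iterate we attach the ratio
$$
\nu=\frac{\|\Sigma-(SYY^\top S)^{1/2}\|_2}{\sigma_{\min}(SY)}.
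$$
After a deterministic rescaling, this ratio never increases. Once $\nu\le1+\eta$ for a small $\eta$, the iteration quickly becomes nearly optimal. It remains to bound the time spent with $\nu>1+\eta$.

Up to rotations of the factor, one step stretches perturbations by at most $\beta+\alpha\nu$. We prove two facts about the product of these bounds.

1. While $\nu-1$ stays nearly constant, some perturbation is stretched by almost the full product. This follows from a quadratic form that is monotone under the adjoint linearized dynamics.
2. With high probability, the sensitivity to $Y_0$ is at most the $0.6$-th power of the product, times a controlled factor. The reason is that trajectories rarely move far, so a line of starting points cannot be stretched much.

Together these facts limit the duration of each of logarithmically many stages.

## 5 Conclusion

Damped ITSPACE reaches the rank-constrained BW optimum from a once-randomized start in polynomially many steps, and under an eigengap it converges at an exact linear rate. The analysis has limits. The constant $C_0$ is very large, so the bound does not explain the few-step behavior observed by Na and Dy. We do not know whether the dependence on $\kappa$ can be made logarithmic, or whether the lower bound of order $\log(d)/(\alpha\epsilon)$ can be matched.

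## Appendix A. Proofs and Derivations

The letter $C$ denotes absolute constants that may change from line to line. For $A\in\mathbb R^{d\times r}$ of full column rank, write $A=QM$ with $Q=\mathrm{polar}(A)$, and set
$$
P=QQ^\top,\quad P_\perp=I-P,\quad \widehat M=QMQ^\top=(AA^\top)^{1/2},\quad D=\Sigma-\widehat M,\quad H=Q^\top\Sigma Q,
$$
$$
\mu=\lambda_{\min}(M),\qquad \theta=\|D\|_2,\qquad \nu=\theta/\mu,\qquad E=\operatorname{tr}(Q^\top DQ).
$$
In the variable $A=SY$, the update (1) is
$$
A^+=\mathcal G_\alpha(A)=\beta A+\alpha\Sigma Q=A+\alpha DQ .
$$
A superscript $+$ refers to $A^+$.

Let the columns of $U_r$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Put $P_\star=U_rU_r^\top$ and $\psi^2=\|P_\perp P_\star\|^2=r-\operatorname{tr}(PP_\star)$. Then $\psi^2\le\min(r,d-r)$.

### A.1 The Majorizer and Sharp Descent

Let $Q=\mathrm{polar}(SY)$ and $B=SQ$. Since $\|SY'\|_*\ge\langle Q,SY'\rangle$, we have the majorizer of Na and Dy:
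$$
F(Y')\le\|Y'-B\|^2+\operatorname{tr}\Sigma-\operatorname{tr}H,\qquad\text{with equality at }Y'=Y. \tag{2}
$$
In an eigenbasis of $\Sigma$,
$$
\sum_{i\le r}\lambda_i-\operatorname{tr}H=\sum_{i\le r}\lambda_i(1-P_{ii})-\sum_{i>r}\lambda_iP_{ii}\ge g\lambda_r\psi^2. \tag{3}
$$
Combining the two gives
$$
F(Y)-F_\star\ge\|Y-B\|^2+g\lambda_r\psi^2. \tag{4}
$$

*Proof of Proposition 4.1.* Apply (2) at $Y=Y_k$ with $Y'=Y_{k+1}$, and use $Y_{k+1}-B_k=\beta(Y_k-B_k)$ and $1-\beta^2=\alpha(2-\alpha)$. Equality holds when $Y_k$ is a positive multiple of $SU_r$. ∎

### A.2 Monotone Quantities

**Lemma A.1.** Let $G=Q^\top A^+=\beta M+\alpha H=M+\alpha Q^\top DQ$.

(a) The matrix $A^+$ has full column rank, $M^+\succeq G$, and $\mu^+\ge\alpha\lambda_d$.

(b) If $D\succeq0$, then $D^+\succeq0$, $\theta^+\le\theta$ and $M^+\succeq M$. Moreover,
$$
\operatorname{tr}M^+\ge\operatorname{tr}M+\alpha E,\qquad \|A^+-A\|^2\le\alpha\theta E,\qquad \|P_\perp\Sigma P_\perp\|_2\ge\theta-E .
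$$

*Proof.* We have $(A^+)^\top A^+\succeq(A^+)^\top PA^+=G^2$ and $G\succeq\alpha\lambda_dI$. The square root is operator monotone, which gives (a). It also gives the claims about $M^+$ in (b).

Let $W=\beta\widehat M+\alpha\Sigma=\Sigma-\beta D\succ0$. Then $A^+=WQ$ and $WP_\perp=\alpha DP_\perp$, so
$$
W^2=(\widehat M^+)^2+\alpha^2DP_\perp D .
$$
Hence $(\widehat M^+)^2\preceq W^2\preceq(\widehat M^++\alpha\theta I)^2$, and therefore $0\preceq W-\widehat M^+\preceq\alpha\theta I$. Since $D^+=\beta D+(W-\widehat M^+)$, we get $0\preceq D^+\preceq\theta I$.

Next, $\|DQ\|^2\le\theta E$ because $D^2\preceq\theta D$. Finally,
$$
\theta\le\|D^{1/2}PD^{1/2}\|_2+\|D^{1/2}P_\perp D^{1/2}\|_2\le E+\|P_\perp\Sigma P_\perp\|_2 . \qquad∎
$$

### A.3 Derivatives of the Update

Let $J$ be the derivative of $\mathcal G_\alpha$ at $A$. For $y\in\mathbb R^{d\times r}$, let $\Omega(y)$ be the skew-symmetric solution of $\Omega M+M\Omega=Q^\top y-y^\top Q$. Diagonalizing $M$ shows that $\|\Omega(y)\|\le\|Py\|/\mu$.

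**Lemma A.2.** (a) We have $J(A\Omega)=A^+\Omega$ for every skew-symmetric $\Omega$. For every $y$,
$$
Jy=\widetilde Jy+\alpha A^+\Omega(y),\qquad \widetilde Jy:=\beta y+\alpha D\big(P_\perp yM^{-1}+\beta Q\,\Omega(y)\big).
$$
Moreover, $\|\widetilde J\|\le\beta+\alpha\nu$.

(b) The first two derivatives of $\mathrm{polar}$ at $A$ have norms at most $1/\mu$ and $6/\mu^2$. The first derivative is self-adjoint and positive semidefinite.

*Proof.* The first claim follows from $\mathcal G_\alpha(AO)=\mathcal G_\alpha(A)O$ for orthogonal $O$. Differentiating $A=QM$ gives
$$
\mathrm d\,\mathrm{polar}(A)[y]=P_\perp yM^{-1}+Q\,\Omega(y),
$$
which has norm at most $\|y\|/\mu$. Substituting $\Sigma P_\perp=DP_\perp$ and $\Sigma Q=A^++\beta DQ$ proves (a). The derivative of $\mathrm{polar}$ is positive semidefinite because it is the Hessian of the nuclear norm.

For the second derivative, write $\mathrm{polar}(A)=\frac2\pi\int_0^\infty A\mathcal R\,dt$ with $\mathcal R=(A^\top A+t^2I)^{-1}$. Assign degree $0$ to $I-A\mathcal RA^\top$, degree $1$ to $A\mathcal R$ and its transpose, and degree $2$ to $\mathcal R$. A block of degree $j$ has spectral norm at most $(\mu^2+t^2)^{-j/2}$. Its derivative along $y$ is a sum of two terms, each consisting of $y$ or $y^\top$ between two blocks of total degree $j+1$. For example,
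$$
\mathrm d(A\mathcal R)=(I-A\mathcal RA^\top)\,y\,\mathcal R-(A\mathcal R)\,y^\top(A\mathcal R).
$$
The second derivative of $A\mathcal R$ thus has eight terms of degree $3$. Integration gives the bound $16/(\pi\mu^2)$. ∎

### A.4 An Invariant Cone for the Adjoint Dynamics

Call $\xi$ *horizontal at $A$* if $A^\top\xi$ is symmetric. Equivalently, $\xi$ is orthogonal to $A\Omega$ for all skew-symmetric $\Omega$. By Lemma A.2(a), the adjoint $J^*$ maps horizontal matrices at $A^+$ to horizontal matrices at $A$.

Fix $\underline\mu>0$ and $N\ge1$, and put $b=N\underline\mu/320$. Call $A$ *admissible* if
$$
M\succeq\underline\mu I\qquad\text{and}\qquad 0\preceq D\preceq(N\underline\mu+b/2)I .
$$
By Lemma A.1, the update preserves admissibility. Define
$$
\varphi_A(x)=N\langle x,xM\rangle-\langle x,\Sigma x\rangle,\qquad V_A(\xi)=\min_{x:\,Px=0}\big\{\varphi_A(x)+b\|\xi-x\|^2\big\}.
$$
If $Px=0$, then $\Sigma x=Dx$, so $\varphi_A(x)\ge-\frac b2\|x\|^2$ for admissible $A$. Hence the minimum is attained, and
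$$
V_A(\xi)\ge-b\|\xi\|^2. \tag{5}
$$

**Lemma A.3 (Cone Inequality).** Let $A$ be admissible, let $\xi$ be horizontal at $A^+$, and let $\rho=\beta+\alpha N$. Then
$$
V_A(J^*\xi)\le\rho^2\,V_{A^+}(\xi).
$$

*Proof.* Multiplying $\Sigma$ and $A$ by a common scalar does not change $J$, so we may take $\underline\mu=1$. Put $a=\alpha/\rho$, $\vartheta=N+b$ and $\mathcal Ux=M^{-1}Q^\top Dx$. Then
$$
\rho\ge1,\qquad \beta/\rho=1-aN\ge0,\qquad 1/a=N+\beta/\alpha,\qquad 0\preceq D\preceq\vartheta I,\qquad \vartheta\le1.1N .
$$

*Step 1: a lower bound on $V_{A^+}$.* Let $P^+x^+=0$, and write $x^+=x+Qf$ with $Px=0$. The condition $(A^+)^\top x^+=0$ reads $\alpha Q^\top Dx=-Gf$. Since $G\succeq\alpha H$ and $G\succeq I$,
$$
\langle x^+,\Sigma x^+\rangle=\langle x,\Sigma x\rangle-\langle f,(2G/\alpha-H)f\rangle\le\langle x,\Sigma x\rangle-\|f\|^2/\alpha .
$$
Together with $M^+\succeq M\succeq I$, this gives $\varphi_{A^+}(x^+)\ge\varphi_A(x)+\|f\|^2/a$.

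We use the last term in two halves. First, $\|M^{-1}G\|_2\le1+\alpha\vartheta\le3\rho$, so $\|\mathcal Ux\|\le3\|f\|/a$ and $\|f\|^2/(2a)\ge\frac a{18}\|\mathcal Ux\|^2$. Second, minimizing over $f$ gives
$$
\frac{\|f\|^2}{2a}+b\|Q^\top\xi-f\|^2\ge\frac{b\|P\xi\|^2}{1+2ab}.
$$
From now on, let $x$ minimize $\varphi_A(x)+\frac a{18}\|\mathcal Ux\|^2+b\|P_\perp\xi-x\|^2$ subject to $Px=0$, and put $\zeta=\xi-x$. We have shown that
$$
V_{A^+}(\xi)\ge\varphi_A(x)+bT,\qquad T:=\|P_\perp\zeta\|^2+\frac{\|P\zeta\|^2}{1+2ab}+\frac a{18b}\|\mathcal Ux\|^2. \tag{6}
$$
Optimality of $x$ means that, whenever $Pz=0$,
$$
\langle z,NxM-Dx\rangle+\tfrac a{18}\langle\mathcal Uz,\mathcal Ux\rangle=b\langle z,\zeta\rangle. \tag{7}
$$
Let $y=J^*\xi/\rho-x$. Then $V_A(J^*\xi/\rho)\le\varphi_A(x)+b\|y\|^2$. By (6), it suffices to prove that $\|y\|^2\le T$.

*Step 2: an identity for $\|y\|^2$.* Put $z=P_\perp yM^{-1}$, $\Omega=\Omega(y)$ and $\omega=\beta Q\Omega$. Since $\xi$ is horizontal at $A^+$, Lemma A.2(a) gives
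$$
\|y\|^2=\big\langle(1-aN)y+aD(z+\omega),\;x+\zeta\big\rangle-\langle y,x\rangle .
$$
We have $\langle y,x\rangle=\langle z,xM\rangle$. The terms containing $x$ therefore sum to $-a\langle z,NxM-Dx\rangle+a\beta\langle M\Omega,\mathcal Ux\rangle$. Using (7), we obtain
$$
\|y\|^2=\langle w,\zeta\rangle+a\langle v,\mathcal Ux\rangle, \tag{8}
$$
where
$$
w=(1-aN)y+aw_0,\qquad w_0=D(z+\omega)-bz,\qquad v=\tfrac a{18}\mathcal Uz+\beta M\Omega .
$$

*Step 3: bounds on $v$ and $w$.* Both $J^*\xi$ and $x$ are horizontal at $A$. Hence $y$ is too, and $Q^\top y=\Gamma M$ with $\Gamma$ symmetric. In an eigenbasis of $M$, with eigenvalues $m_i\ge1$,
$$
\Omega_{ij}=\Gamma_{ij}\frac{m_j-m_i}{m_i+m_j},\qquad \frac{|m_j-m_i|}{(m_i+m_j)^2}\le\frac18,\qquad \|Py\|^2=\|M\Gamma\|^2\ge\sum_{i,j}\Gamma_{ij}^2\frac{(m_i+m_j)^2}4 .
$$
It follows that $\|M\Omega\|\le\|Py\|$ and $\|\omega\|\le\|Py\|/4$.

Put $h=\|PDz\|$ and $\mathcal D=\|Py\|^2+h^2/N^2$. Since $a\le1/N$, both $\|v\|$ and $\|Pw\|$ are at most $\|Py\|+h/N$. Thus
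$$
\|v\|^2\le2\mathcal D,\qquad \|Pw\|^2\le2\mathcal D. \tag{9}
$$

Let $u=z+\omega$, so that $w_0=(D-bI)u+b\omega$. For $t\in[0,\vartheta]$ we have $(t-b)^2\le N^2-\frac12(\vartheta-t)^2$. Therefore
$$
\|w_0\|^2\le N^2\|u\|^2-\tfrac12\|(\vartheta I-D)u\|^2+2b\langle Du,\omega\rangle .
$$
Projecting by $P$ gives $\|(\vartheta I-D)u\|\ge h-\vartheta\|\omega\|$, so $\|(\vartheta I-D)u\|^2\ge h^2/2-\vartheta^2\|\omega\|^2$. Also,
$$
2b\langle Du,\omega\rangle\le2bh\|\omega\|+2b\vartheta\|\omega\|^2\le h^2/8+(8b^2+2b\vartheta)\|\omega\|^2 .
$$
Since $N^2+\vartheta^2/2+8b^2+2b\vartheta\le2N^2$, we conclude that
$$
\|w_0\|^2\le N^2\|P_\perp y\|^2+2N^2\|\omega\|^2-h^2/8\le N^2\big(\|y\|^2-\mathcal D/8\big).
$$
The matrix $w$ is a convex combination of $y$ and $w_0/N$, with weight $aN$ on the latter. Hence
$$
\|w\|^2\le\|y\|^2-aN\mathcal D/8. \tag{10}
$$

*Step 4: conclusion.* Apply Young's inequality to (8), with the weights that appear in $T$. By (9) and (10),
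$$
2\|y\|^2\le T+\|w\|^2+2ab\|Pw\|^2+18ab\|v\|^2\le T+\|y\|^2+a\mathcal D\,(40b-N/8).
$$
The last term vanishes because $b=N/320$. ∎

The form $V$ does not depend on $\alpha$, so the lemma can be iterated with varying weights.

**Lemma A.4 (Forced Expansion).** Let $A_{k+1}=\mathcal G_{\alpha_k}(A_k)$ for $s\le k<t$, with derivatives $J_k$. Suppose that $N\ge1$, $D_s\succeq0$ and $\nu_s\le(1+\frac1{640})N$. Suppose also that $c:=\|P_{t,\perp}\Sigma P_{t,\perp}\|_2-N\mu_t>0$. Then
$$
\|J_{t-1}\cdots J_s\|\ge\sqrt{c/\lambda_1}\,\prod_{k=s}^{t-1}\big(1+\alpha_k(N-1)\big).
$$

*Proof.* With $\underline\mu=\mu_s$, all of the iterates are admissible. Let $\xi=uw^\top$, where $u$ is a top unit eigenvector of $P_{t,\perp}\Sigma P_{t,\perp}$ and $w$ is a bottom unit eigenvector of $M_t$. Then $\xi$ is horizontal at $A_t$, and $V_{A_t}(\xi)\le\varphi_{A_t}(\xi)=-c$. Iterate Lemma A.3 backward, apply (5), and use $b\le N\mu_t\le\lambda_1$. ∎

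### A.5 Normalization

Rescaling $\Sigma$ and $Y_0$ jointly, we assume in Appendices A.5–A.9 that $\lambda_1=1$. Set
$$
\eta=\frac{\epsilon}{9\kappa},\qquad \Theta=\frac{10^3\kappa}{\alpha\eta},\qquad R=\frac{8d^2\chi}{p},\qquad \mathcal Y=\{Y:\|Y\|\le R,\ \sigma_{\min}(Y)\ge1/R\}.
$$
The symbol $\Xi$ stands for any quantity of the form $\Theta^C(r+\log R)$.

We claim that $\Pr(Y_0\notin\mathcal Y)\le p/2$. Markov's inequality gives $\Pr(\|Y_0\|>R)\le p/4$. If $\sigma_{\min}(Y_0)<1/R$, then some column lies within $\sqrt r/R$ of the span of the others. Given the other columns, choose a unit normal to their span. One of its coordinates has size at least $1/\sqrt d$, so its inner product with the remaining column has density at most $\sqrt d/\sigma$. A union bound gives $\Pr(\sigma_{\min}(Y_0)<1/R)\le2d^2/(\sigma R)\le p/4$.

To arrange $D\succeq0$, define the deterministic numbers
$$
c_k=1+\beta^k(\kappa R-1),\qquad \alpha_k=\alpha/c_{k+1},
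$$
and put $A_k=\Phi_k(Y_0):=SY_k/c_k$. Since $c_{k+1}=\beta c_k+\alpha$, we have $A_{k+1}=\mathcal G_{\alpha_k}(A_k)$.

Let $Y_0\in\mathcal Y$. Then $\|A_0\|_2\le\lambda_d$, so $D_0\succeq0$. By Lemma A.1, for all $k$ we have $0\preceq\widehat M_k\preceq\Sigma$, the ratio $\nu_k$ is nonincreasing, and
$$
\sum_k\alpha_kE_k\le r,\qquad \sum_k\|A_{k+1}-A_k\|^2\le r. \tag{11}
$$
For $k\ge k_0:=\lceil\alpha^{-1}\log(\kappa R)\rceil$ we have $c_k\le2$. Applying Lemma A.1(a) to the unscaled iteration then gives
$$
\alpha_k\ge\alpha/2,\qquad \mu_k\ge\alpha/(2\kappa),\qquad \nu_k\le\Theta .
$$

Let $\tau\le\infty$ be the first $k\ge k_0$ with $\nu_k\le1+\eta$. For $k_0\le k<\tau$ and $k_0\le t\le\tau$, define
$$
\gamma_k=\log\big(1+\alpha_k(\nu_k-1)\big)\in[1/\Theta,\ \log\Theta],\qquad \Lambda_t=\sum_{k=k_0}^{t-1}\gamma_k .
$$

### A.6 Few Starting Points Are Sensitive

**Lemma A.5 (Sensitivity Bound).** With probability at least $1-p$, we have $Y_0\in\mathcal Y$ and
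$$
\log\|\mathrm d\Phi_t(Y_0)\|\le0.6\,\Lambda_t+\Xi\qquad\text{for all finite }t\in[k_0,\tau].
$$

*Proof. Step 1: blocks.* Fix $Y_0\in\mathcal Y$. Let $t_0=k_0$, and let $t_j$ be the first $t\le\tau$ with $\Lambda_t\ge100j\log\Theta$, if there is one. These times divide the trajectory into blocks, of which the last may be incomplete. In each block $\sum\gamma_k\le101\log\Theta$, so a block has at most $\Theta^2$ steps.

Put $L=\Theta^{105}$ and $\delta=L^{-3}$. By Lemma A.2(a), for times $i\le j$ in one block,
$$
J_{j-1}\cdots J_i\,y=y_j+A_j\sum_{k=i}^{j-1}\alpha_k\Omega_k(y_k),\qquad\text{where }y_i=y,\quad y_{k+1}=\widetilde J_ky_k .
$$
Here $\|y_k\|\le\Theta^{101}\|y\|$, $\|A_j\|_2\le1$ and $\|\Omega_k\|\le\Theta$. Hence
$$
\|J_{j-1}\cdots J_i\|\le\Theta^{101}(1+\Theta^3)\le L/2. \tag{12}
$$

Let $\Psi$ be the composition of the maps $\mathcal G_{\alpha_k}$ in one block. We claim that on the ball of radius $\delta$ around the first iterate of the block,
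$$
\|\mathrm d\Psi\|\le L,\qquad \|\mathrm d^2\Psi\|\le L^4=L/\delta. \tag{13}
$$
Within distance $L\delta\le\mu_k/2$ of $A_k$, Lemma A.2(b) gives $\|\mathrm d^2\mathcal G_{\alpha_k}\|\le\Theta^2$. Suppose inductively that, up to some time, all partial products of derivatives along orbits from the ball have norm at most $L$. Then up to that time these orbits stay within $L\delta$ of the reference orbit, and their derivatives satisfy $\|J_k'-J_k\|\le\Theta^2L\delta$.

Now telescope the difference between a perturbed product and the reference product. By (12), the products that are one step longer have norm at most
$$
L/2+\Theta^2\cdot(L/2)\cdot\Theta^2L\delta\cdot L\le L .
$$
This closes the induction. The chain rule then gives $\|\mathrm d^2\Psi\|\le\Theta^4L^3$, which proves (13).

Call a complete block *moving* if $\|A_{t_j}-A_{t_{j-1}}\|>\delta$, and *still* otherwise. By Cauchy–Schwarz and (11), at most $m_0=r\Theta^2/\delta^2$ blocks are moving.

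*Step 2: covering a line.* Fix all entries of $Y_0$ except one, and call the free entry $u\in[-R,R]$. Fix $m\ge0$ and a *pattern*, meaning the values of $t_1,\dots,t_m$ and the set of moving blocks among the first $m$. There are at most $(2\Theta^2)^m\le\Theta^{3m}$ patterns.

Let $\mathcal E$ be the set of $u$ for which $Y_0(u)\in\mathcal Y$ has this pattern, and put $x_j(u)=\Phi_{t_j}(Y_0(u))$. Call a compact interval $I$ *$j$-tame* if $Y_0(u)$ has full column rank on $I$ and
$$
|I|\sup_I\|x_j'\|\le\delta,\qquad |I|^2\sup_I\|x_j''\|\le\delta .
$$
We cover $\mathcal E$ by $j$-tame intervals for $j=0,\dots,m$, always discarding intervals that miss $\mathcal E$.

Consider an interval of length at most $1/(2R)$ that meets $\mathcal E$. On it, $\sigma_{\min}(SY_0)\ge1/(2R\sqrt\kappa)$, and $\sigma_{\min}(SY_k)\ge\alpha/\kappa$ for $k\ge1$. By Lemma A.2(b), the first two derivatives of the unscaled update are at most $(R\Theta)^2$ at the first step and at most $\Theta^2$ afterwards. So $\|x_0'\|$ and $\|x_0''\|$ are at most $(R\Theta^{k_0})^C\le e^\Xi$. Thus $e^\Xi$ intervals that are $0$-tame cover $\mathcal E$.

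Now let $I$ be $(j-1)$-tame and contain a point $u_0\in\mathcal E$. Then $x_{j-1}(I)$ lies in the ball of radius $\delta$ around $x_{j-1}(u_0)$. By (13),
$$
|I|\sup_I\|x_j'\|\le L\delta,\qquad |I|^2\sup_I\|x_j''\|\le2L\delta .
$$

- If block $j$ is moving, cut $I$ into $L'=\lceil L\rceil\le\Theta^{106}$ equal parts. Each of them is $j$-tame.
- If block $j$ is still, cut $I$ into $\lceil\sqrt{2L}\rceil$ equal parts, so that each satisfies the bound on $x_j''$. Shrink each part to the smallest compact interval $I'=[u_1,u_2]$ containing its points of $\mathcal E$. At both endpoints $\|x_j-x_{j-1}\|\le\delta$, by continuity. Hence $\|x_j(u_2)-x_j(u_1)\|\le3\delta$, and Taylor's formula gives $|I'|\sup_{I'}\|x_j'\|\le4\delta$. Cutting each $I'$ into four equal parts yields at most $4\lceil\sqrt{2L}\rceil\le\Theta^{53}$ intervals in total, all $j$-tame.

So $\mathcal E$ is covered by at most $e^\Xi\Theta^{53(m+m_0)}$ intervals that are $m$-tame. The factor $\Theta^{53m_0}$ can be absorbed into $e^\Xi$. This gives
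$$
\int_{\mathcal E}\|x_m'(u)\|\,du\le e^\Xi\,\Theta^{53m}.
$$

*Step 3: averaging.* Sum over the patterns and integrate against the density of the free entry, which is at most $1/\sigma$. Then average over the other entries and sum over the $dr$ choices of free entry. Since $dr/\sigma\le R$,
$$
\mathbb E\big[\mathbf 1\{Y_0\in\mathcal Y,\ t_m\text{ exists}\}\,\|\mathrm d\Phi_{t_m}(Y_0)\|\big]\le e^\Xi\,\Theta^{56m}.
$$
Apply Markov's inequality with failure probability $p\,2^{-m-2}$ for each $m\ge0$. With probability at least $1-p$, we have $Y_0\in\mathcal Y$ and
$$
\log\|\mathrm d\Phi_{t_m}(Y_0)\|\le57m\log\Theta+\Xi\le0.6\,\Lambda_{t_m}+\Xi
$$
whenever $t_m$ exists. By (12), passing to any time in the following block costs at most $\log L\le\Xi$. ∎

### A.7 The Time Spent Near Saddles

**Lemma A.6.** On the event of Lemma A.5, we have $\tau\le\Theta^{C\log(C\ell)}(r+\log R)$, where $\ell=1+\log(1/\beta)$.

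*Proof.* Let $q=1+1/2000$. For $h=\eta q^i$ with $i\ge0$, call the set of times $k\ge k_0$ with $\nu_k-1\in(h,qh]$ a *stage*. Since $\nu_k$ is nonincreasing and at most $\Theta$, the nonempty stages are at most $C\log\Theta$ consecutive intervals that partition $[k_0,\tau)$.

Let $[s,t)$ be a finite initial segment of a stage, and put $N=1+h/q$. Then $\nu_s\le q^2N\le(1+\frac1{640})N$. Let $s'\in[k_0,s]$ be the first time with $\nu_{s'}\le(1+\frac1{640})N$. For $k_0\le k<s'$ we have $\nu_k>1+\frac1{640}$, so $\gamma_k\ge\alpha/C$. Hence $s'\le k_0+C\Lambda_s/\alpha$. Using $\log(1/\beta)\le\alpha\ell$, we get
$$
s'\log(1/\beta)\le C\ell(\Lambda_s+\Xi). \tag{14}
$$

Call a time $k$ *settled* if $E_k\le\Theta^{-2}$. By (11), at most $r\Theta^3$ times $k\ge k_0$ are unsettled. If $[s,t)$ contains no settled time, then $\Lambda_t\le\Lambda_s+\Xi$. Otherwise let $t'$ be its last settled time, so that $\Lambda_t\le\Lambda_{t'}+\Xi$.

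By Lemma A.1(b),
$$
\|P_{t',\perp}\Sigma P_{t',\perp}\|_2-N\mu_{t'}\ge\mu_{t'}(h-h/q)-\Theta^{-2}\ge\Theta^{-2}.
$$
Apply Lemma A.4 on $[s',t']$. Every factor of the product is at least $1$. For $k$ in the stage, concavity of the logarithm gives
$$
\log(1+\alpha_kh/q)\ge q^{-2}\log(1+\alpha_kqh)\ge0.9\,\gamma_k .
$$
Therefore
$$
\log\|J_{t'-1}\cdots J_{s'}\|\ge0.9\,(\Lambda_{t'}-\Lambda_s)-\log\Theta .
$$

By Lemma A.2(b), the derivative of $Y_k\mapsto Y_{k+1}$ is self-adjoint and at least $\beta$ times the identity. So the smallest singular value of $\mathrm d\Phi_{s'}$ is at least $\beta^{s'}/(2\sqrt\kappa)$. Combining these two lower bounds with Lemma A.5 yields
$$
0.9\,(\Lambda_{t'}-\Lambda_s)\le0.6\,\Lambda_{t'}+s'\log(1/\beta)+\Xi .
$$
In both cases, (14) now shows that for one fixed choice of $\Xi$,
$$
\Lambda_t+\Xi\le C\ell\,(\Lambda_s+\Xi).
$$
Since $\gamma_k\ge1/\Theta$, every stage is finite. Iterating over the stages gives $\Lambda_\tau\le(C\ell)^{C\log\Theta}\,\Xi$. Finally, $\tau\le k_0+\Theta\Lambda_\tau$. ∎

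### A.8 Global Convergence

*Proof of Theorem 4.2.* Work on the event of Lemma A.5, and put $\Delta_k=\sum_{i\le r}\lambda_i-\operatorname{tr}M_k\in[0,r]$. Since $\widehat M_k\preceq\Sigma$,
$$
\|Y_k\|^2=c_k^2\operatorname{tr}(\widehat M_k\Sigma^{-1}\widehat M_k)\le c_k^2\operatorname{tr}M_k .
$$
Also $\|SY_k\|_*=c_k\operatorname{tr}M_k$. Hence
$$
F(Y_k)-F_\star\le\Delta_k+r(c_k-1)^2. \tag{15}
$$

Fix $k\ge\tau$ and drop the index. We have $\Delta=\operatorname{tr}(P_\star D)-\operatorname{tr}((I-P_\star)\widehat M)$, and the second trace is at least $\mu\psi^2$. Moreover,
$$
\|D^{1/2}P_\star\|\le\|D^{1/2}PP_\star\|+\|D^{1/2}P_\perp P_\star\|\le\sqrt E+\sqrt\theta\,\psi .
$$
Using $\theta\le(1+\eta)\mu$ and $\mu\le\lambda_r$, we obtain
$$
\Delta\le(1+1/\eta)E+\big((1+\eta)\theta-\mu\big)\psi^2\le2E/\eta+3\eta\lambda_r\psi^2. \tag{16}
$$

Lemma A.1(b) gives $\Delta_{k+1}\le\Delta_k-\alpha E_k/2$. Put $\Delta^\circ=3\eta\min(r,d-r)$. Then (16) implies
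$$
\Delta_{k+1}-\Delta^\circ\le(1-\alpha\eta/4)(\Delta_k-\Delta^\circ).
$$
Since $c_{\tau+j}-1\le\beta^j$, inequality (15) gives
$$
F(Y_{\tau+j})-F_\star\le\tfrac13\epsilon\lambda_d\min(r,d-r)+2re^{-j/\Theta}.
$$
For $j\ge\Theta\log(r\Theta)$, the last term is at most $\epsilon\lambda_d/3$. By Lemma A.6, $\tau+\lceil\Theta\log(r\Theta)\rceil\le K(\epsilon,p)$ when $C_0$ is large enough. The multiplicative form follows from $F_\star\ge(d-r)\lambda_d$. ∎

### A.9 The Linear Rate

*Proof of Theorem 4.3.* Use the same event with $\epsilon=g$. By (3) and $\operatorname{tr}M\le\operatorname{tr}H$, we have $\Delta\ge g\lambda_r\psi^2$. So (16) gives $\Delta\le3E/\eta$ for $k\ge\tau$. As in the previous proof, it follows that
$$
F(Y_{\tau+j})-F_\star\le2re^{-j/\Theta}.
$$

We now return to the unscaled iteration. Let $\mathcal A_\star=\{\Sigma U_rO:O\in O(r)\}$, which consists of fixed points of $\mathcal G_\alpha$, and let $\varrho_k=\operatorname{dist}(SY_k,\mathcal A_\star)$. We have $\min_O\|Q-U_rO\|^2=2r-2\|U_r^\top Q\|_*\le2\psi^2$. Hence $\varrho_k\le\|Y_k-B_k\|+\sqrt2\,\psi_k$, and (4) gives
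$$
\varrho_k^2\le(3\kappa/g)\,(F(Y_k)-F_\star).
$$
Consequently $\varrho_{k_1}\le g\lambda_d/10$ at some time $k_1\le\tau+C\Theta\log(r\Theta)\le K(g,p)$.

Suppose that $\varrho_k\le g\lambda_d/10$. Let $A(u)$, $u\in[0,1]$, be the segment from a nearest point of $\mathcal A_\star$ to $SY_k$. The inequality of Araki and Yamagami (1981) states that
$$
\|(A_1A_1^\top)^{1/2}-(A_2A_2^\top)^{1/2}\|\le\sqrt2\,\|A_1-A_2\| .
$$
Along the segment we therefore have
$$
\nu\le\frac{\lambda_{r+1}+\sqrt2\,\varrho_k}{\lambda_r-\varrho_k}\le1-g+\frac{5\varrho_k}{\lambda_r}.
$$
Let $\dot O=-\alpha\,\Omega(\dot A)\,O$ with $O(0)=I$, where $\Omega(\cdot)$ is taken at $A(u)$. Then $O(u)$ is orthogonal, and Lemma A.2(a) gives $\frac{d}{du}\big[\mathcal G_\alpha(A)O\big]=(\widetilde J\dot A)O$. Integrating, and using that $\mathcal A_\star$ is invariant under right rotations, we get
$$
\varrho_{k+1}\le\big(1-\alpha g+5\alpha\varrho_k/\lambda_r\big)\varrho_k. \tag{17}
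$$

From time $k_1$ on, the factor in (17) is thus at most $1-\alpha g/2$, and $\sum_{k\ge k_1}\varrho_k\le\lambda_d/(5\alpha)$. Insert this into (17) and use $\lambda_r(1-\alpha g)\ge\lambda_d$:
$$
\varrho_{k_1+j}\le(1-\alpha g)^j\varrho_{k_1}\exp\Big(\frac{\lambda_d}{\lambda_r(1-\alpha g)}\Big)\le\lambda_d(1-\alpha g)^j .
$$
In particular $Y_kY_k^\top\to\Pi_r(\Sigma)$. Applying (2) at the minimizer $Y_\star=SU_rO$ gives $F(Y)-F_\star\le\|Y-Y_\star\|^2$ for every $O\in O(r)$. Hence $F(Y_k)-F_\star\le\varrho_k^2/\lambda_d$, which completes the proof. ∎

### A.10 Lower Bounds

*Proof of Proposition 4.5.* For $r=1$, one step multiplies the $i$-th eigencoordinate of $SY_k$ by $\beta+\alpha\lambda_i/n_k$, where $n_k=\|SY_k\|$.

For part 1, Theorem 4.3 shows that almost surely $n_k\to\lambda_1$, $\psi_k\to0$ and $\limsup_k(F(Y_k)-F_\star)^{1/k}\le(1-\alpha g)^2$. The ratio of the second eigencoordinate to the first is almost surely nonzero, and its multiplier tends to $1-\alpha g$. Inequality (4) then gives the matching lower bound.

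For part 2, let $\varpi_k$ be the absolute value of the first coordinate of $SY_k$, divided by the norm of the remaining coordinates. For large $d$, with probability at least $1/2$ we have $\varpi_0\le4/\sqrt d$ and $n_0\ge1$. Lemma A.1(a) gives $n_{k+1}\ge\beta n_k+\alpha$, so $n_k\ge1$ for all $k$. Hence $\varpi_{k+1}\le(1+2\alpha\epsilon)\varpi_k$, and $\varpi_k<1$ for $k<\log(d/16)/(4\alpha\epsilon)$. For these $k$, inequality (4) gives
$$
F(Y_k)-F_\star\ge\frac{2\epsilon}{1+\varpi_k^2}>\epsilon . \qquad∎
$$
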